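\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\saw}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\bf On the sharpness of the stability bounds for the three-term recurrence for Chebyshev polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-term recurrence for the Chebyshev polynomial $T_N(x)$ on $[-1,1]$ in binary floating point arithmetic with $p$ digits, rounding to nearest and unit roundoff $u=2^{-p}$. Its backward stability constant $L$ is known to be $O(N^2)$. We prove that this order is attained for large $N$ if $p\ge N^2\log N$. It is not attained when $N$ is a power of $1/u$: if $N^{-\beta}\le u\le N^{-\alpha}$ with fixed $2<\alpha\le\beta$, then $L=O(N^{2-\delta})$ for some $\delta>0$. For large $N$ and $p\ge C\log N$, where $C$ is a large absolute constant, $L$ is at least of order $N^{3/2}$. We also show that the largest forward error is $(0.0932\ldots+o(1))N^2u$ when $N^2u\to0$ and $N^8u\to\infty$.
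\end{abstract}

\section{Introduction}

The Chebyshev polynomials of the first kind are given by $T_0(x)=1$, $T_1(x)=x$ and
\begin{equation}\label{rec}
T_{n+1}(x)=2xT_n(x)-T_{n-1}(x).
\end{equation}
Rounding errors in recurrences of this kind have long been studied (see \cite{gen69}, \cite{new73}, \cite{smok02}, \cite{mez20}). Smoktunowicz, Smoktunowicz and Pawelec \cite{ssp} considered the following algorithm.

\begin{itemize}
\item {\bf Algorithm I (Three-term recursion)}\\
$\tilde T_0=1;\quad \tilde T_1=x;$\\
$w_n=\fl(2x\tilde T_n),\quad \tilde T_{n+1}=\fl(w_n-\tilde T_{n-1})$ \ for $n=1,\ldots,N-1$.
\end{itemize}

They proved that for $|x|\le1$ and unit roundoff $u$ the error $e_N=\tilde T_N-T_N(x)$ satisfies
\begin{equation}\label{ssp1}
|e_N|\le\tfrac32N(N-1)\,u+O(u^2).
\end{equation}
They also proved backward stability with respect to $x$, in the form
\begin{equation}\label{ssp2}
|e_N|\le u\,L\,C_N(x)+O(u^2),\qquad C_N(x)=|T_N(x)|+|xT_N'(x)|,
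\end{equation}
with $L$ of order $N^2$.

Such analyses allow each rounding error to take any value within its bound. In a real computation all $2N-2$ errors are determined by the single number $x$. We ask how far (\ref{ssp1}) and (\ref{ssp2}) can be improved for the errors that actually occur.

In this paper $\fl$ denotes rounding to the nearest binary number with $p$ digits, with ties to even and an unbounded exponent range. Thus $u=2^{-p}$. The input $x\in[-1,1]$ is a floating point number. We always assume that $N\ge2$ and $N^2u\le1/100$, and we neglect no higher order terms.

\begin{definition}
The stability constant $L(N,u)$ is the least number $L$ such that $|e_N|\le uL\,C_N(x)$ for all floating point numbers $x\in[-1,1]$.
\end{definition}

The closest earlier work that uses the actual rounding errors is due to Hrycak and Schmutzhard \cite{hs18} (see \cite{hs21} for Legendre polynomials). They showed that near $\pm1$ the computed values lie exactly on the tangent to $T_N$ at the endpoint, and deduced upper and lower bounds for the forward error. At such points the error can be of order $N^2u$. However, $C_N(x)$ is then of order $N^2$ as well, so these points give no growing lower bound for $L(N,u)$. We know of no earlier lower bound of that kind, and of no upper bound below the order $N^2$.

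We show that the order of $L(N,u)$ depends on how the precision compares with the degree. There are absolute constants $c,C>0$ such that
\[
L(N,u)\ge c\,\min\bigl\{N^2,\ N^{3/2}(p/\log N)^{1/4}\bigr\}
\qquad\text{if } N\ge C,\quad p\ge C\log N.
\]
So the order $N^2$ in (\ref{ssp2}) is optimal in the setting of \cite{ssp}, where $u\to0$ with $N$ fixed. On the other hand, for fixed $2<\alpha\le\beta$ there is $\delta>0$ such that
\[
L(N,u)=O(N^{2-\delta})\qquad\text{if } N^{-\beta}\le u\le N^{-\alpha}.
\]
In \cite{ssp}, the bound (\ref{ssp2}) is deduced from (\ref{ssp1}). Our upper bound cannot be obtained in that way, because the forward error does not drop below the order $N^2u$. Indeed, we prove that
\[
\max_x|e_N|=(0.0932\ldots+o(1))\,N^2u\qquad\text{if } N^2u\to0,\quad N^8u\to\infty.
\]
In this range (\ref{ssp1}) can be improved by a factor of about $16$ and no more. These results are asymptotic. The constant $C$ that we obtain is very large and $\delta$ is small, and we do not determine the exact order of $L(N,u)$ when $N$ is a power of $1/u$.

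Section 2 collects facts about Chebyshev polynomials and exponential sums. In Section 3 we write the local errors as values of a sawtooth function and show when they cancel. Section 4 contains the bounds for $L(N,u)$, and Section 5 the result on the forward error.

\section{Preliminaries}

We write $A\ll B$ for $A=O(B)$. Implied constants are absolute unless stated otherwise. Changing the sign of $x$ multiplies $T_n(x)$ and $\tilde T_n$ by $(-1)^n$, so we take $x=\cos\theta$ with $0\le\theta\le\pi/2$.

The polynomials of the second kind, $U_n(x)=\sin((n+1)\theta)/\sin\theta$, with $U_{-1}=0$, satisfy
\begin{equation}\label{U}
|U_n|\le n+1,\qquad |U_n|\le\frac1{\sin\theta},\qquad
|U_n-U_{n-1}|=\frac{|\cos((n+\frac12)\theta)|}{\cos(\theta/2)}\le\sqrt2 .
\end{equation}
For odd $n$ we also have $|U_n(x)|\le(n+1)x$. Markov's inequality gives $|T_n'|\le n^2$ and $|T_n''|\le n^4$ on $[-1,1]$. By Theorems 1 and 2 of \cite{ssp},
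\begin{equation}\label{CN}
C_N(x)\ge
\begin{cases}
1,& \text{if $N$ is even or } x\ge(N^2+1)^{-1/2},\\
Nx,&\text{if } x\le(N^2+1)^{-1/2}.
\end{cases}
\end{equation}

Let $\saw t=t-\lfloor t+\frac12\rfloor\in[-\frac12,\frac12)$. The discrepancy $D$ of $K$ points $z\in(\mathbb R/\mathbb Z)^d$ is the supremum, over all products of arcs, of the absolute difference between the proportion of points in the product and its volume. The Erd\H os--Tur\'an--Koksma inequality \cite{dt} states that for integers $H\ge1$
\begin{equation}\label{ETK}
D\le C^d\Biggl(\frac1H+\sum_{\substack{h\in\mathbb Z^d\\0<\|h\|_\infty\le H}}
\frac{\bigl|K^{-1}\sum_z\exp(2\pi\mathrm i\,h\cdot z)\bigr|}{\prod_i\max(1,|h_i|)}\Biggr),
\end{equation}
with an absolute constant $C$. If $\phi_1,\ldots,\phi_d$ are functions on $[-\frac12,\frac12)$ of modulus at most $1$ and variation at most $2$, then
\begin{equation}\label{KH}
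\Bigl|\frac1K\sum_z\prod_i\phi_i(\saw{z_i})-\prod_i\int\phi_i\Bigr|\le3^dD .
\end{equation}
This form of the Koksma--Hlawka inequality holds because each $\phi_i$ is an integral of indicators of intervals against a signed measure of total variation at most $3$.

We use Nazarov's form of Tur\'an's lemma \cite{naz}. If $P(\theta)=\sum c_l\exp(\mathrm il\theta)$ is a trigonometric polynomial with at most $m$ nonzero terms and $S\subset[0,2\pi]$ has positive measure, then
\begin{equation}\label{Naz}
\sum|c_l|\le(C/|S|)^{m-1}\sup_S|P|,
\end{equation}
with an absolute constant $C$.

Finally, we need two estimates of van der Corput (see \cite{gk}, Chapter 2). Let $f$ be a real function on an interval $I$ of length at most $\ell$, where $\ell\ge1$, and let $S(f)$ be the sum of $\exp(2\pi\mathrm if(n))$ over the integers $n\in I$. If $0<\lambda\le|f''|\le A\lambda$ on $I$, then
\begin{equation}\label{vdc2}
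S(f)\ll A\ell\lambda^{1/2}+\lambda^{-1/2}.
\end{equation}
For any integer $1\le H\le\ell$, with $f_h(t)=f(t+h)-f(t)$ on its natural domain,
\begin{equation}\label{vdcA}
|S(f)|^2\ll\frac{\ell^2}H+\frac\ell H\sum_{1\le h<H}|S(f_h)|.
\end{equation}
The following variant of the classical derivative test is nontrivial in the whole range that we need.

\begin{lemma}\label{deriv}
Let $d\ge2$, let $I$ have length at most $N$, and let $f\in C^d(I)$ satisfy $0<\lambda\le|f^{(d)}|\le2\lambda$. Put $\eta=\lambda+(\lambda N^d)^{-1}$ and $\gamma_d=2^{3-2d}$. Then $S(f)\ll N\eta^{\gamma_d}$, with a constant depending only on $d$.
\end{lemma}

\begin{proof}
For $d=2$ this is (\ref{vdc2}). Let $d\ge3$ and $\gamma=\gamma_{d-1}$. We may assume that $\eta\le1$. Note that $\eta\ge N^{-d/2}$. Take $H=\lfloor\min(N,\eta^{1/2}/\lambda)\rfloor\ge1$. Then
\[
\frac1H\le2\max(\eta^{2/d},\eta^{1/2})\le2\eta^{\gamma/2},\qquad H\lambda\le\eta^{1/2},
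\]
\[
2H\lambda N^{d-1}\ge\min(\lambda N^d,\eta^{1/2}N^{d-1})\ge\eta^{-1/2}.
\]
Since $h\lambda\le|f_h^{(d-1)}|\le2h\lambda$, induction on $d$ gives
\[
\frac1H\sum_{1\le h<H}|S(f_h)|\ll N\bigl((H\lambda)^\gamma+(H\lambda N^{d-1})^{-\gamma}\bigr)\ll N\eta^{\gamma/2}.
\]
By (\ref{vdcA}), $S(f)\ll N\eta^{\gamma/4}=N\eta^{\gamma_d}$.
\end{proof}

\section{Error analysis of Algorithm I}

\subsection{The local errors}

Let $\xi_n=\tilde T_{n+1}-2x\tilde T_n+\tilde T_{n-1}$ and $e_n=\tilde T_n-T_n(x)$. As in \cite{ssp}, subtracting (\ref{rec}) gives
\begin{equation}\label{conv}
e_n=\sum_{i=1}^{n-1}U_{n-1-i}(x)\,\xi_i .
\end{equation}

\begin{lemma}\label{apriori}
For $n\le N$ and $i<N$ we have $|\tilde T_n|\le2$, $|\xi_i|\le10u$ and
\[
|e_n|\le5N^2u,\qquad |e_n|\le\frac{10Nu}{\sin\theta},\qquad |e_{i+1}-e_i|\le15Nu .
\]
\end{lemma}

\begin{proof}
Suppose that $|\tilde T_i|\le2$ for $i<n$. In each of the steps $i<n$, the multiplication has error at most $4u$ and the subtraction has error at most $6u$. By (\ref{U}) and (\ref{conv}), $|e_n|\le5N^2u<1$, so $|\tilde T_n|\le2$. The other bounds also follow from (\ref{U}) and (\ref{conv}).
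\end{proof}

Every floating point number in $[\frac12,1]$ has the form $x=1-ku$ with an integer $k\ge0$. We have
\begin{equation}\label{ktheta}
\theta^2/3\le ku\le\theta^2/2 .
\end{equation}

\begin{lemma}\label{local}
Let $x=1-ku\in[\frac12,1]$ and $1\le n<N$, and let $s\ge0$ be an integer. Assume that either
\begin{description}
\item[(i)] $2^{-s-1}+\zeta\le|T_n(x)|\le2^{-s}-\zeta$, where $\zeta=\theta+11N^2u$, or
\item[(ii)] $N\theta\le\frac12$ and $s=0$.
\end{description}
Then
\begin{equation}\label{saw}
\xi_n=2^{1-s}u\,\saw{2^sk\tilde T_n},
\end{equation}
except that the sign may be opposite when $2^sk\tilde T_n\in\frac12+\mathbb Z$.
\end{lemma}

\begin{proof}
We first check that the four numbers
\[
\tilde T_{n-1},\qquad\tilde T_n,\qquad x\tilde T_n,\qquad w_n-\tilde T_{n-1}
\]
have moduli in $[2^{-s-1},2^{-s}]$. In case {\bf(i)}, each of them differs from $T_n(x)$ by at most $\theta+5N^2u+6u\le\zeta$, by Lemma \ref{apriori}.

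In case {\bf(ii)} we have $x>0.9$ and $\tilde T_i\ge\cos\frac12-\frac1{20}>0.8$ for all $i\le N$. So the four numbers exceed $\frac12$. If $\tilde T_i\le\tilde T_{i-1}\le1$, then $w_i\le2\tilde T_i$, hence $w_i-\tilde T_{i-1}\le\tilde T_i$ and $\tilde T_{i+1}\le\tilde T_i$. By induction the four numbers are at most $1$.

The floating point numbers with moduli in $[2^{-s-1},2^{-s}]$ are exactly the multiples of $2^{-s}u$ in that range. Since $\tilde T_n$ is such a multiple and
\[
x\tilde T_n=\tilde T_n-2^{-s}u\cdot2^sk\tilde T_n,
\]
we get $w_n/2=\tilde T_n-2^{-s}u\,q$, where $q$ is an integer nearest to $2^sk\tilde T_n$. Then $w_n-\tilde T_{n-1}$ is also a multiple of $2^{-s}u$, so the subtraction is exact. Therefore $\xi_n=w_n-2x\tilde T_n=2^{1-s}u\,(2^sk\tilde T_n-q)$.
\end{proof}

The tangent line solution $\tilde T_n=1-n^2ku$ of \cite{hs18} is the case in which $s=0$ and $q=k$ at every step.

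\subsection{Cancellation of the local errors}

By (\ref{conv}) and (\ref{saw}), $e_N$ is essentially a weighted sum of sawtooth values, like the error term in a lattice point problem. The difference is that the argument $k\tilde T_n=k\cos n\theta+ke_n$ depends on all earlier errors. The term $ke_n$ need not be small, but it varies slowly, and this is enough.

\begin{theorem}\label{cancel}
Let $j\ge1$ be an integer and let $x=1-ku\in[\frac12,1)$. Put
\[
\lambda=k\theta^{2j},\qquad\eta=N^2u+\frac1N+\lambda+\frac1{\lambda N^{2j}}.
\]
Then $e_N\ll N^2u\,\eta^{\gamma_{2j}/7}$, with a constant depending only on $j$.
\end{theorem}

\begin{proof}
Let $\gamma=\gamma_{2j}$ and $\rho=\eta^{\gamma/7}$. By Lemma \ref{apriori} we may assume that $\rho$ is smaller than a suitable absolute constant and that $N\theta\le1/\rho$. Note that $\eta\le\rho^{14}$.

If $N\theta>\frac12$, remove from $[1,N-1]$ all $t$ for which $|\cos t\theta|$ is less than $\rho$ or is within $\rho^2$ of a power of $2$. In one period of the cosine, the removed angles form $O(\log(1/\rho))$ intervals of total length $O(\rho)$. There are $O(N\theta)$ periods. So the removed set has length $O(\rho N)$ and $O(\rho^{-2})$ components, and it contains $O(\rho N)$ integers. They contribute $O(\rho N^2u)$ to $e_N$. Since $\zeta\le\eta/\rho+11\eta\le\rho^2$, Lemma \ref{local}{\bf(i)} applies to all the other integers. If $N\theta\le\frac12$, we remove nothing and use Lemma \ref{local}{\bf(ii)}.

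In both cases we can cut the remaining set into $O(\rho^{-4})$ intervals $I$ of length at most $\rho^4N$. On each of them (\ref{saw}) holds with a fixed $s$, and
\[
2^s\le1/\rho,\qquad \tfrac12\le2^s|\cos t\theta|\le1 .
\]

Fix $I$, let $K$ be the number of integers in it, and put $f(t)=2^sk\cos t\theta$. Then $\lambda/2\le|f^{(2j)}|\le\lambda$ on $I$. For $1\le h\le1/\rho$, Lemma \ref{deriv} gives
\[
S(hf)\ll N(\eta/\rho)^\gamma\le N\rho^{13/2}.
\]
By (\ref{ETK}) with $H=\lfloor1/\rho\rfloor$, the discrepancy $D$ of the points $f(n)$, $n\in I$, satisfies
\begin{equation}\label{KD}
KD\ll\rho K+\rho^6N .
\end{equation}

Now $2^sk\tilde T_n=f(n)+2^ske_n$. By Lemma \ref{apriori} and (\ref{ktheta}), the last term varies on $I$ by at most
\[
\rho^{-1}k\cdot15Nu\cdot\rho^4N\le8\rho^3(N\theta)^2\le8\rho .
\]
A common shift does not change the discrepancy, and moving each point by $O(\rho)$ changes it by $O(\rho)$. So (\ref{KD}) also holds for the points $2^sk\tilde T_n$. At most $KD$ of these lie in $\frac12+\mathbb Z$. From (\ref{KH}) and (\ref{saw}) we obtain
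\[
\sum_{n\in I}\xi_n\ll u\,(\rho K+\rho^6N).
\]

By (\ref{U}), the weights $U_{N-1-n}(x)$ have modulus at most $N$ and vary on $I$ by at most $2\rho^4N$. Hence $I$ contributes $O(Nu(\rho K+\rho^6N))$ to $e_N$. Summing over the $O(\rho^{-4})$ intervals gives $e_N\ll\rho N^2u$.
\end{proof}

\section{Upper and lower bounds for $L(N,u)$}

\subsection{The upper bound}

\begin{theorem}\label{upper}
We have $L(N,u)\ll N^2$. Moreover, for $2<\alpha\le\beta$ there are $\delta>0$ and $C$, depending only on $\alpha$ and $\beta$, such that
\[
L(N,u)\le CN^{2-\delta}\qquad\text{whenever } N^{-\beta}\le u\le N^{-\alpha}.
\]
\end{theorem}

\begin{proof}
First let $N$ be odd and $x\le(N^2+1)^{-1/2}$. As in \cite{ssp}, we separate even and odd steps. For even $n$ we have $|w_n|\le4x$ and $|\tilde T_{n+1}|\le(1+u)(4x+|\tilde T_{n-1}|)$. Hence the computed values with odd index are $O(Nx)$, and $\xi_n\ll Nux$ for even $n$, while $|U_{N-1-n}|\le2$. For odd $n$ we have $|U_{N-1-n}|\le Nx$ and $|\xi_n|\le10u$. By (\ref{conv}) and (\ref{CN}),
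\[
e_N\ll N^2ux\le Nu\,C_N(x).
\]
In all other cases $C_N(x)\ge1$, so the first assertion follows from Lemma \ref{apriori}. For the second we distinguish three ranges of $\theta$.

If $\theta\le1/N$, then $C_N(x)\ge NxU_{N-1}(x)\ge N^2/4$, so $e_N\ll uC_N(x)$.

If $\theta\ge N^{-1/2}$, then $e_N\ll N^{3/2}u$ by Lemma \ref{apriori}.

Let $1/N<\theta<N^{-1/2}$. Choose the least $j\ge1$ for which $\lambda=k\theta^{2j}\le1/N$. Since $k\le N^\beta$, we have $j\le\beta+2$. If $j=1$, then $\lambda N^2\ge k\ge(3N^2u)^{-1}$ by (\ref{ktheta}). If $j\ge2$, then $\lambda>\theta^2/N>N^{-3}$, so $\lambda N^{2j}\ge N$. In both cases the number $\eta$ of Theorem \ref{cancel} satisfies $\eta\ll N^{2-\alpha}+N^{-1}$. That theorem gives $e_N\ll N^{2-\delta}u$, with $\delta$ and the constant depending only on $\alpha$ and $\beta$.
\end{proof}

\subsection{The lower bound}

In this subsection $N$ exceeds a large absolute constant and $u\le N^{-4}$. Let $X$ be the set of floating point numbers $x=1-ku$ with $|x-\cos(\pi/N)|\le N^{-4}$. Since $T_N'(\cos(\pi/N))=0$, the bounds in Section 2 show that on $X$
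\begin{equation}\label{window}
C_N(x)\le2,\quad ku\le\frac5{N^2},\quad\theta\le\frac4N,\quad
\Bigl|T_n(x)-\cos\frac{n\pi}N\Bigr|\le\frac1{N^2}\quad(n\le N).
\end{equation}

Call an index $1\le n<N$ \emph{regular} if $|\cos(n\pi/N)|$ is at distance at least $5/N$ from every power of $2$. There are $O(\sqrt N)$ other indices: $O(\sqrt N)$ come from the power $2^0$ and $O(\log N)$ from the smaller powers. For regular $n$, Lemma \ref{local}{\bf(i)} applies to all $x\in X$ with the same $s=s(n)$, and $2^{s(n)}\le N$. Define
\[
\omega_n(x)=\saw{2^{s(n)}kT_n(x)} .
\]
These are the sawtooth values that would occur in (\ref{saw}) if there were no earlier errors. We first show that any few of them are almost independent.

\begin{lemma}\label{indep}
There is an absolute constant $C_1$ with the following property. Let $1\le d\le N$ and $p\ge C_1d^2\log N$. For any distinct regular indices $n_1,\ldots,n_l$ with $l\le d$, the points $(\omega_{n_1}(x),\ldots,\omega_{n_l}(x))$, $x\in X$, have discrepancy at most $N^{-3d}$.
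\end{lemma}

\begin{proof}
Let $H=N^{8d}$ and let $h\in\mathbb Z^l$ with $0<\|h\|_\infty\le H$. Modulo $1$, we have $\sum_ih_i\omega_{n_i}(x)=F(x)/u$, where
\[
F(x)=(1-x)\sum_ih_i2^{s(n_i)}T_{n_i}(x).
\]
On $[-1,1]$ we have $F''\ll dHN^5$. So $|F''|\le u^{-1/10}$ if $C_1$ is large.

To bound $F''$ from below we use the identities
\begin{align*}
(1-x)T_n&=T_n-\tfrac12(T_{n+1}+T_{n-1}),\\
\sin^3\theta\;T_n''(\cos\theta)&=\tfrac n2\bigl((n+1)\sin(n-1)\theta-(n-1)\sin(n+1)\theta\bigr).
\end{align*}
They show that $\sin^3\theta\,F''(\cos\theta)$ is a trigonometric polynomial with at most $10d$ exponential terms. Its highest coefficient has modulus at least $\frac14$. By (\ref{Naz}), the set of $x\in[-1,1]$ where $|F''(x)|\le u^{1/10}$ has measure $O(u^{1/(100d)})$. This set and its complement consist of $O(N)$ intervals, because $\deg F\le N$.

On each interval of the complement, the function $f(k)=F(1-ku)/u$ satisfies $u^{11/10}\le|f''|\le u^{9/10}$, and $k$ runs over a range of length at most $1/u$. By (\ref{vdc2}) the corresponding exponential sum is $O(u^{-13/20})$. Since $\#X\ge N^{-4}/u$, we get
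\[
\frac1{\#X}\sum_{x\in X}\exp(2\pi\mathrm iF(x)/u)\ll N^4u^{1/(100d)}+N^5u^{7/20}.
\]
For large $C_1$ the left side is therefore at most $1/H$ in modulus. Now (\ref{ETK}) gives
\[
D\le2C^d(3+2\log H)^d/H\le2C^dN^{2d-8d}\le N^{-3d}.\qedhere
\]
\end{proof}

Next we give more weight to the points of $X$ at which many $\omega_n$ tend to be positive. The weight is a product of nonnegative factors, in the manner of a Riesz product \cite{zyg}.

\begin{lemma}\label{tilt}
Let $r,m\ge1$, let $I$ be a set of $rm$ regular indices, and assume that $d=2r+2$ satisfies the hypotheses of Lemma \ref{indep}. Put $\kappa=(12m)^{-1/2}$, and let $\kappa_n=\kappa$ for $n\in I$ and $\kappa_n=0$ otherwise. There is a probability measure on $X$ such that, for all regular $n\ne n'$ and all $t\ge0$,
\begin{equation}\label{moments}
\bigl|\E\,(\omega_n-\kappa_n)(\omega_{n'}-\kappa_{n'})\bigr|\le\frac1N,\qquad
\mathbf P\bigl(|\omega_n|\ge\tfrac12-t\bigr)\le10t+\frac1N .
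\end{equation}
\end{lemma}

\begin{proof}
Split $I$ into sets $I_1,\ldots,I_r$ of size $m$ and put
\[
W=\prod_{j=1}^r\tfrac12\Bigl(1+12\kappa\sum_{n\in I_j}\omega_n\Bigr)^2\ \ge0 .
\]
Suppose for a moment that the $\omega_n$ are independent and uniform on $[-\frac12,\frac12)$. Each factor of $W$ then has mean $1$, so $W$ is a probability density. Under this density the blocks $I_j$ and the remaining variables are independent. For distinct $n,n'$ in one block, expanding the square shows that $\omega_n$ has mean $\kappa$ and $\omega_n\omega_{n'}$ has mean $\kappa^2$. For $n\in I$ the density of $\omega_n$ is
\[
\tfrac12\bigl((1+12\kappa\omega)^2+1-1/m\bigr)\le\tfrac12\bigl((1+\sqrt3)^2+1\bigr)<5 .
\]
Thus in this model (\ref{moments}) holds with $0$ in place of $1/N$.

Now consider the three functions
\[
W,\qquad W\cdot(\omega_n-\kappa_n)(\omega_{n'}-\kappa_{n'}),\qquad W\cdot\mathbf 1\{|\omega_n|\ge\tfrac12-t\}.
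\]
Each is a linear combination of products of the type in (\ref{KH}), each product involving at most $d$ variables. The moduli of the coefficients sum to at most $4(10N)^r$. By Lemma \ref{indep}, the averages of these functions over $X$ differ from their means in the uniform model by at most $4(10N)^r3^dN^{-3d}\le N^{-2}$. So the measure on $X$ proportional to $W$ satisfies (\ref{moments}).
\end{proof}

It remains to control the influence of earlier errors on later ones. For this we place the set $I$ near the end of the recurrence.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that, if $N\ge C$ and $p\ge C\log N$, then some floating point number $x\in[\frac12,1]$ satisfies $C_N(x)\le2$ and
\[
|e_N|\ge2c\,u\,\min\bigl\{N^2,\ N^{3/2}(p/\log N)^{1/4}\bigr\}.
\]
In particular, $L(N,u)\ge c\min\{N^2,\,N^{3/2}(p/\log N)^{1/4}\}$.
\end{theorem}

\begin{proof}
Put $\varepsilon=10^{-6}$ and $M=\varepsilon N$. Let $r$ be the largest integer with $r\le M/2$ and $C_1(2r+2)^2\log N\le p$. Then
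\begin{equation}\label{rsize}
r\gg\min\{N,(p/\log N)^{1/2}\},
\end{equation}
and by choosing $C$ large we can make $r$ exceed any given constant. Let $m=\lfloor M/r\rfloor$, so that $M/2\le rm\le M$. Let $I$ consist of $rm$ integers from $[N-2M,N-M]$. For large $N$ they are regular, with $s(n)=0$. We use the measure of Lemma \ref{tilt}, and we note that $\kappa M^2\gg r^{1/2}N^{3/2}$. Define
\[
G_n=60\,\kappa M^2\exp\bigl(-(N-n)/M\bigr),\qquad0\le n\le N .
\]
Since $\varepsilon$ is fixed, $G_0\gg r^{1/2}N^{3/2}$. We may therefore assume that $G_0$ exceeds any given constant multiple of $N^{3/2}$.

\medskip\noindent\emph{Splitting the error.}
For regular $i$ write
\[
\xi_i/u=2\kappa_i+b_i+z_i,\qquad b_i=2^{1-s(i)}(\omega_i-\kappa_i),\qquad z_i=\xi_i/u-2^{1-s(i)}\omega_i .
\]
For the other indices put $\kappa_i=z_i=0$ and $b_i=\xi_i/u$. By (\ref{conv}),
\[
e_n/u=A_n+B_n+Z_n,
\]
where $A_n$, $B_n$ and $Z_n$ are the sums over $i<n$ of $U_{n-1-i}(x)$ times $2\kappa_i$, $b_i$ and $z_i$, respectively.

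We have $A_n=0$ for $n\le N-2M$ and $|A_n|\le4\kappa M^2$ for all $n\le N$. Also $U_{N-1-i}(x)\ge(N-i)/2\ge M/2$ for $i\in I$, because $(N-i)\theta\le8\varepsilon$. As $60\exp(-2)>8$, it follows that
\begin{equation}\label{An}
|A_n|\le G_n/2\quad(n\le N),\qquad A_N\ge\kappa M^2/2 .
\end{equation}

Summation by parts and (\ref{U}) give
\[
|B_n|\le R:=\sqrt2\sum_{l=1}^{N-1}\Bigl|\sum_{i\le l}b_i\Bigr| .
\]
By (\ref{moments}), the regular terms of each inner sum have a total with second moment at most $8N$. The other terms add up to $O(\sqrt N)$. Hence $\E R\ll N^{3/2}$.

For regular $i$ put
\[
t_i=5\cdot2^{s(i)}G_i/N^2,\qquad
v_i=2^{1-s(i)}\bigl(t_i+\mathbf 1\{|\omega_i|\ge\tfrac12-t_i\}\bigr),
\]
and put $v_i=0$ for the other indices. If $i$ is regular and $|e_i|\le uG_i$, then $2^{s(i)}k|e_i|\le t_i$ by (\ref{window}). So (\ref{saw}) gives
\begin{equation}\label{zi}
|z_i|\le v_i\qquad\text{whenever } |e_i|\le uG_i .
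\end{equation}
This includes the case of a tie, since the indicator is then equal to $1$. We have $t_i\ge1/N$, so (\ref{moments}) gives $\E v_i\le2^{1-s(i)}\cdot12t_i=120G_i/N^2$ for regular $i$. Thus $Y=\sum_iv_i/G_i$ satisfies $\E Y\le120/N$.

\medskip\noindent\emph{Choosing $x$.}
The variables $R$ and $Y$ are nonnegative, so there is $x\in X$ with $R\le3\E R$ and $Y\le360/N$. Fix this $x$. For large $C$ we have $R\le G_0/1000$.

We prove by induction that $|e_n|\le uG_n$ for $n\le N$. This is clear for $n\le1$. If it holds for all indices less than $n$, then (\ref{U}) and (\ref{zi}) give
\[
|Z_n|\le\sum_{i<n}(n-i)v_i
=G_n\sum_{i<n}(n-i)\exp\Bigl(-\frac{n-i}M\Bigr)\frac{v_i}{G_i}
\le G_nMY\le\frac{G_n}{1000}.
\]
Hence $|B_n+Z_n|\le G_n/500$, and (\ref{An}) completes the induction step. For $n=N$ we obtain
\[
e_N/u\ge\frac{\kappa M^2}2-\frac{G_N}{500}\ge\frac{\kappa M^2}4\gg r^{1/2}N^{3/2}.
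\]
The theorem now follows from (\ref{window}) and (\ref{rsize}).
\end{proof}

By Theorems \ref{upper} and \ref{lower}, $L(N,u)$ has exact order $N^2$ when $N$ is large and $p\ge N^2\log N$. The points in Theorem \ref{lower} exist for all small $u$, so the term $O(u^2)$ in (\ref{ssp2}) cannot absorb their errors.

\section{The largest forward error}

Define
\[
c_*=\max_{1/\sqrt3\le\sigma\le1}\Bigl(\frac1{12\sigma^2}-(1-\sigma)^2\Bigr)=0.0932\ldots.
\]
The maximum is attained at the root $\sigma_*=0.8760\ldots$ of $12\sigma^3(1-\sigma)=1$.

\begin{theorem}\label{forward}
If $N^2u\to0$ and $N^8u\to\infty$, then
\[
\max_x|e_N|=(c_*+o(1))\,N^2u,
\]
where $x$ runs over the floating point numbers in $[-1,1]$. This value is attained asymptotically at $x=1-ku$ with $k=\lfloor(2\sigma_*^2N^2u)^{-1/2}\rfloor$.
\end{theorem}

\begin{proof}
Take any sequence of inputs $x\in[0,1)$; at $x=1$ there is no error. We pass to subsequences whenever this is needed for a limit in $[0,\infty]$ to exist. If $N\theta\to\infty$, then $e_N=o(N^2u)$ by Lemma \ref{apriori}. So let $N\theta$ be bounded, write $x=1-ku$, and let $a$ be the limit of $k\theta^2N^2/2$.

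\medskip
Suppose that $a=\infty$. Put $\lambda_j=k\theta^{2j}$, and let $j\ge1$ be least with $\lambda_j\to0$. We have $j\le3$, since $\lambda_3\ll(N^8u)^{-1}$ by (\ref{ktheta}). If $j=1$, then $\lambda_1N^2\to\infty$. If $j\ge2$, then $\lambda_1$ and $\lambda_{j-1}$ are bounded away from $0$. Hence $\theta^4\gg u$ and
\[
\lambda_jN^{2j}\gg\theta^2N^4\gg(N^8u)^{1/2}\to\infty .
\]
In both cases Theorem \ref{cancel} gives $e_N=o(N^2u)$.

\medskip
Suppose that $a<\infty$. By (\ref{ktheta}), $(N\theta)^4\le3k\theta^2N^2\cdot N^2u\to0$, so Lemma \ref{local}{\bf(ii)} applies. Also $k(N\theta)^4\to0$ and $|ke_n|\le3(N\theta)^2\to0$. Therefore, uniformly in $n<N$,
\[
k\tilde T_n=k-a(n/N)^2+o(1),\qquad U_{N-1-n}(x)=(N-n)(1+o(1)).
\]
The number $at^2$ lies in $\frac12+\mathbb Z$ for only finitely many $t\in[0,1]$. So (\ref{conv}) and (\ref{saw}) give
\[
\frac{e_N}{N^2u}\to-g(a),\qquad g(a)=2\int_0^1(1-t)\saw{at^2}\,dt .
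\]
Every $a>0$ occurs: take $k=\lfloor(a/(N^2u))^{1/2}\rfloor$, for which $k\to\infty$ and $\theta^2\sim2ku$.

\medskip
It remains to maximize $|g|$. For $a\le\frac12$ we have $g(a)=a/6$. For $\frac12\le a\le\frac32$, with $\sigma=(2a)^{-1/2}$, we have
\[
g(a)=\frac1{12\sigma^2}-(1-\sigma)^2 .
\]
For any $a>0$, substitute $w=at^2$ and integrate by parts, using the primitive $\saw w^2/2$ of $\saw w$. This gives
\[
g(a)=\frac1{4\sqrt a}\int_0^a\saw w^2w^{-3/2}\,dw\ge0 .
\]
Since $g(\frac32)<0.0714$ and $\saw w^2\le\frac14$, for $a\ge\frac32$ we get
\[
g(a)\le\frac1{\sqrt a}\Bigl(0.0714\sqrt{3/2}+\frac1{8\sqrt{3/2}}-\frac1{8\sqrt a}\Bigr)
\le\frac{0.19}{\sqrt a}-\frac1{8a}\le0.0722 .
\]
Hence $\max|g|=c_*$, and the maximum is attained at $a=1/(2\sigma_*^2)$.
\end{proof}

The worst inputs are thus near $\pm(1-0.807\sqrt u/N)$. They lie a little beyond the tangent line range of \cite{hs18}, which corresponds to $a\le\frac12$ and gives constants up to $\frac1{12}$. At these inputs $C_N(x)\sim N^2$. This explains why the forward error can keep the order $N^2u$ while the stability constant drops below the order $N^2$.

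\end{document}
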